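# Ordered Cutting Planes Can Be Almost as Slow as Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezem and Nieuwenhuis proved two ordered restrictions of cutting planes complete, one for bounded integer linear programs (ILPs) and one for 0-1 programs. They asked which problems have short cutting planes proofs but no short proofs with their rules. We show that the loss can be nearly the largest possible, under every ordering of the variables.

For fixed $n\ge2$ and $n$ variables with $N$ values each, a pair of constraints $p\ge c+1$, $p\le c$ can require $\Omega(N^{n-1})$ steps, which is optimal. For every $\varepsilon>0$ there are polynomial-size clause sets, with linear-length tree-like resolution refutations, on which each of the two systems needs $2^{(1-\varepsilon)n}$ steps. If the two systems are merged, a pair of opposite 0-1 constraints with $O(n)$-bit coefficients can still require $2^{\Omega(n/\log n)}$ steps.

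## 1 Introduction

Cutting planes proofs are built with two rules. Combine takes a nonnegative combination of two constraints, and Divide divides a constraint and rounds. Combine offers infinitely many choices at each step, so conflict-driven ILP solvers use it in restricted ways [8, 10].

Bezem and Nieuwenhuis [1] showed that completeness survives severe restrictions. The variables are ordered, one premise of each Combine has leading coefficient $\pm1$, and the premises determine the factors. They gave one such system for bounded ILPs, which we call $\mathcal I$, and one for 0-1 programs, which we call $\mathcal B$. They left open whether these restrictions ever destroy polynomial-length proofs [1, Section 7].

We answer this question and determine almost exactly how large the loss can be. With $n$ variables of range $N$, exhaustive search always gives an ordered refutation of length $O(nN^{n-1})$. The following lower bounds hold for every ordering of the variables.

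- Two opposite constraints, which a single Combine refutes, can require $\frac1n\bigl(N/O(n\log n)\bigr)^{n-1}$ steps (Theorem 1).
- Clause sets in the standard encoding, refuted by decision trees of depth $O(\log n)$, can require $2^{(1-\varepsilon)n}$ steps in $\mathcal I$ and in $\mathcal B$ taken separately (Theorem 2). For $\mathcal I$ this even bounds the depth, so performing all possible inferences in parallel does not help.
- In a system containing both $\mathcal I$ and $\mathcal B$, two opposite 0-1 constraints with $O(n)$-bit coefficients can require $2^{\Omega(n/\log n)}$ steps (Theorem 3).

The difficulty is that $\mathcal I$ allows non-cancelling additions. Constraints on small variables can be mixed into constraints on large ones, so the usual arguments for ordered resolution do not apply. We use instead a divisibility property of coefficients that survives such additions. On suitable inputs it forces every $\mathcal I$-refutation to exclude assignments in lexicographic order, as the model construction of [1] does.

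Section 3 develops the method and treats general ILPs, and Section 4 treats 0-1 programs. Section 5 gives examples, Section 6 discusses earlier work, and Section 7 concludes.

## 2 Basic definitions and notation

The variables $x_n>\dots>x_1$ range over $\mathbb Z$. A *constraint* is an inequality $p\ge c$, where $p$ is a homogeneous linear polynomial with integer coefficients and $c\in\mathbb Z$. Polynomials are written with their variables in descending order, and $a\mid p$ means that $a$ divides all coefficients of $p$.

The *level* of a constraint is the index of its maximal variable, or $0$ if it has no variable. The coefficient of that variable is the *leading coefficient*. A constraint is *tight* if its leading coefficient is $1$. A *contradiction* is a constraint $0\ge c$ with $c>0$.

The *slack* of $C\colon p\ge c$ at an integer assignment $M$ is $s_M(C)=M(p)-c$. If it is negative, $M$ *violates* $C$. If it is zero, $C$ is *active* at $M$.

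Every input set contains bounds $x_i\ge l_i$ and $-x_i\ge-u_i$ for each variable. They are *Boolean* if $l_i=0$ and $u_i=1$. A clause is encoded by saying that the sum of its literals is at least $1$, where $\bar x$ stands for $1-x$.

Each binary rule of [1] has a *left premise* $C$ and a *right premise* $T$ of some level $j$, and concludes $C+rT$. We call $x_j$ the *pivot*. In the first row below, $C$ is $-ax_j+p\ge c$ with $a>0$. In the other rows, $C$ is $ax_i+p+bx_j+p'\ge c$ with $a>1$, $a\mid p$ and $a\nmid b$.

| Rule | $T$ | Conditions |
|---|---|---|
| Ordered VE Combine | tight | $r=a$ |
| Ordered VE Preparing Combine | tight | $b<0,\ r=-b$ |
| Ordered Preparing Combine | tight | $b>0,\ 0<r<a,\ a\mid b+r$ |
| Lower 0 Combine | $x_j\ge0$ | $0<r<a,\ a\mid b+r$ |
| Upper 1 Combine | $-x_j\ge-1$ | $0<r<a,\ a\mid b-r$ |

Ordered Exact Divide infers $x_i+p/a\ge\lceil c/a\rceil$ from $ax_i+p\ge c$, where $a>1$ and $a\mid p$. The system $\mathcal I$ consists of this rule and the first three rows. The system $\mathcal B$, for inputs with Boolean bounds, consists of this rule and the first, fourth and fifth rows.

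We also use a more liberal system $\mathcal U$. Let $g_j(C)$ be the gcd of the coefficients of $x_n,\dots,x_{j+1}$ in $C$, or $0$ if none of them is nonzero. As usual, $0$ divides only $0$. The rules of $\mathcal U$ are:

- **Ordered Combine.** Let $T$ have level $j$ and leading coefficient $\delta=\pm1$, and let $b$ be the coefficient of $x_j$ in $C$. Infer $C+rT$ for any integer $r\ge1$ with $g_j(C)\mid b+\delta r$.
- **Divide.** Infer $p/d\ge\lceil c/d\rceil$ from $p\ge c$ for any $d\ge1$ with $d\mid p$.

All six rules of [1] are special cases: $g_j(C)=0$ in the first row of the table, and $g_j(C)=a$ in the others.

A *refutation* is a sequence of lines ending in a contradiction. Each line is an input or is inferred, by a specified inference, from earlier lines. The *length* is the number of lines. An input has *depth* $0$, and a conclusion has depth one more than its deepest premise. The depth of a refutation is the largest depth of a line.

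As observed in [1], one is free to choose the ordering and to reflect variables, replacing $x_i$ by $l_i+u_i-x_i$. A *presentation* of a set of constraints is any set obtained from it by permuting and reflecting variables.

## 3 Lower bounds for ILP

We begin with the upper bound against which the lower bounds are measured. It comes from counting the steps in the model constructions of [1].

**Proposition 1.** *An infeasible set whose bounds allow at most $N\ge2$ values per variable has an $\mathcal I$-refutation of length at most $(3n+8)N^{n-1}$. If the bounds are Boolean, the same holds for $\mathcal B$ with $N=2$.*

*Proof.* Let $\alpha$ assign values within the bounds to $x_1,\dots,x_{i-1}$. Suppose that for each $j<i$ we have a tight line $T_j$ of level $j$ that is active at $\alpha$. By downward induction on $i$ we derive, in at most $L_i$ further lines, a constraint of level less than $i$ that $\alpha$ violates. For $i=1$ this is a contradiction. For $i=n+1$ an input will do, so $L_{n+1}=1$.

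For $i\le n$, write down both bounds of $x_i$, let $T_i$ be the lower one, and repeat the following. Let $v$ be the value of $x_i$ that makes $T_i$ active. If $v>u_i$, let $C$ be the upper bound. Otherwise obtain $C$ from the induction hypothesis for $(\alpha,v)$. Either way, $C$ has level at most $i$ and is violated by $(\alpha,v)$.

A) If $C$ has level less than $i$, we are done.

B) If $x_i$ has a negative coefficient in $C$, an Ordered VE Combine with $T_i$ finishes.

C) Otherwise, at most $i-1$ Preparing steps with the $T_j$ make all coefficients divisible by the leading one. In $\mathcal B$ we use instead the Boolean bounds that are active at $\alpha$. These steps do not change the slack. After dividing if necessary, we have a tight constraint violated by $(\alpha,v)$. It becomes the new $T_i$, and $v$ increases.

Thus $L_i\le N(L_{i+1}+n)+3$, which gives $L_i+2n+3\le N(L_{i+1}+2n+3)$. For $i=n$, no $T_n$ is derived from a previous one, so we keep only the last and get $L_n\le n+5$. Hence $L_1\le(3n+8)N^{n-1}$. □

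The lower bounds rest on the following notion. A variable $x_j$ is *exposed* in $C$ if $g_j(C)$ does not divide its coefficient. Equivalently, some integer divides the coefficients of all larger variables but not that of $x_j$. If the leading coefficient is $\pm1$, only the maximal variable is exposed. At level $0$, no variable is.

**Lemma 1.** *A variable exposed in the premise of a Divide is exposed in the conclusion. A variable exposed in the left premise of an Ordered Combine is the pivot or is exposed in the conclusion.*

*Proof.* Divide scales all coefficients by the same factor, which preserves divisibility among them.

Let $x_j$ be exposed in $C$, and consider $C+rT$ with pivot $x_k$. If $k<j$, the coefficients of $x_n,\dots,x_j$ do not change. If $k>j$, then $g=g_j(C)$ divides both $g_k(C)$ and the coefficient $b$ of $x_k$. Since $g_k(C)\mid b\pm r$, we get $g\mid r$. So no coefficient changes modulo $g$, and $x_j$ remains exposed. □

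Fix a $\mathcal U$-refutation. A *checkpoint* is a line that is used as a right premise, or is the last line. A checkpoint therefore has leading coefficient $\pm1$ or level $0$.

From a checkpoint $D$, follow left premises and premises of Divide back to an input, the *origin* of $D$. The right premises of the inferences on this path are the *side premises* of $D$. They are checkpoints of smaller depth than $D$.

An assignment is a *near-solution* if every input has slack at least $-1$ at it.

**Lemma 2.** *Let $D$ be a checkpoint.*

(a) *Every variable exposed in the origin of $D$ is the maximal variable of $D$ or of a side premise of $D$.*

(b) *If a near-solution $M$ satisfies all side premises of $D$, then $s_M(D)\ge-1$. If $M$ also violates $D$, then it violates the origin, and all side premises are active at $M$.*

*Proof.* (a) By Lemma 1, such a variable is a pivot on the path or is exposed in $D$. In the latter case it is maximal in $D$.

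(b) Along the path, Divide changes the slack $s$ into $\lfloor s/d\rfloor$. Ordered Combine changes it into $s+r\,s_M(T)$, where $s_M(T)\ge0$. Both operations preserve $s\ge-1$, and both preserve $s\ge0$. If some $s_M(T)$ is positive, the slack is nonnegative from that step on. □

Let $\tau(M)$ be the least depth of a checkpoint violated by $M$. It exists because $M$ violates the last line. We say that $M$ *falls at* $D$ if $D$ is a checkpoint of depth $\tau(M)$ that $M$ violates. In that case $M$ satisfies all side premises of $D$.

In $\mathcal I$ all right premises are tight, and this dictates the order in which assignments fall.

**Lemma 3.** *In an $\mathcal I$-refutation, let $M$ and $M'$ be near-solutions that agree on $x_1,\dots,x_{j-1}$ and have $M'(x_j)<M(x_j)$. If $x_j$ is exposed in every input violated by $M$, then $\tau(M')<\tau(M)$.*

*Proof.* Let $M$ fall at $D$. By Lemma 2(b), $M$ violates the origin of $D$, so $x_j$ is exposed there. Lemma 2(a) leaves two cases.

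A) Some side premise has level $j$. It is tight and active at $M$, so $M'$ violates it.

B) $D$ has level $j$. Then $D$ is a right premise, hence tight, and $s_{M'}(D)\le s_M(D)-1\le-2$. By Lemma 2(b), $M'$ violates a side premise.

In both cases $M'$ violates a checkpoint of smaller depth than $D$. □

**Theorem 1.** *Let $n,N\ge2$, and let $\rho_1<\dots<\rho_n$ be the first $n$ primes. Put $Q=\rho_1\cdots\rho_n$ and $p=\sum_j(Q/\rho_j)x_j$. There is an integer $c$ such that, in every presentation of*
$$p\ge c+1,\qquad -p\ge-c,\qquad 0\le x_j\le N-1\quad(1\le j\le n),$$
*every $\mathcal U$-refutation has length at least $L=\frac1n(N/\rho_n)^{n-1}$, and every $\mathcal I$-refutation has depth at least $L-1$.*

*Proof.* Let $k=\lceil N/\rho_n\rceil$. The $k^n$ assignments $x_j=\rho_jy_j$ with $0\le y_j<k$ lie within the bounds. On them, $p=Q\sum_jy_j$ takes at most $nk$ values. So some value $c$ is taken on a set $Z$ of at least $k^{n-1}/n\ge L$ assignments. Each $M\in Z$ is a near-solution, and the only input it violates is $P\colon p\ge c+1$.

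The prime $\rho_j$ divides every coefficient of $P$ except that of $x_j$. Hence every variable is exposed in $P$, in every presentation.

Let $M\in Z$ fall at $D$. By Lemma 2, the origin of $D$ is $P$, and each level $1,\dots,n$ occurs among $D$ and its side premises. Moreover, $D$ has slack $-1$ at $M$ and the side premises have slack $0$. This gives a triangular system of $n$ equations that depends only on $D$ and determines $M$. So different elements of $Z$ fall at different lines.

For the depth, apply Lemma 3 to two elements of $Z$, at the smallest variable on which they differ. It shows that $\tau$ is injective on $Z$. □

We note some consequences.

1. For fixed $n\ge2$, the worst-case length of a shortest refutation is $\Theta(N^{n-1})$, both in $\mathcal I$ and in $\mathcal U$.
2. Since $\rho_n=O(n\log n)$, the coefficients have $O(n\log n)$ bits. For fixed $\varepsilon>0$, large $n$ and $N\ge n^{2/\varepsilon}$, we have $L\ge N^{(1-\varepsilon)n}$.
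3. The sum of the two constraints is $0\ge1$. This inference eliminates the maximal variable of both premises, with determined factors. Only the demand for a unit coefficient excludes it.
4. If the closure under $\mathcal I$ is computed in rounds, each performing all possible inferences, no contradiction appears before round $L-1$. Deleting redundant constraints, as suggested in [1], cannot shorten a refutation either.

## 4 0-1 problems

Theorem 1 needs large ranges and large coefficients. The next theorem needs neither. From now on, all variables have Boolean bounds.

**Theorem 2.** *For every $\varepsilon>0$ and infinitely many $n$ there is a set $F$ of $n^{O(1)}$ clauses of width $O(\log n)$ in $n$ variables with the following properties. The implied constants depend on $\varepsilon$.*

(a) *$F$ has tree-like refutations of length at most $3|F|$ and depth $O(\log n)$, both by resolution and by unrestricted Combine and Divide.*

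(b) *In every presentation, every $\mathcal I$-refutation of $F$ has depth, and hence length, at least $2^{(1-\varepsilon)n}$.*

(c) *In every presentation, every $\mathcal B$-refutation of $F$ has length at least $2^{(1-\varepsilon)n}$.*

*Proof.* Fix an integer $h\ge\max(2,2/\varepsilon)$ and let $k$ be large. Let $\nu$ be the largest multiple of $hk$ with $\nu\le2^{k-1}$. Take a set $V$ of $\nu$ *main variables*, split into groups of size $hk$.

A *selector* is a set $K\subseteq V$ consisting of $k$ variables from one group, together with at most one further variable of $V$. There are at most $\nu^2(eh)^k\le(4eh)^k$ selectors. For each selector fix a map $f_K\colon\{0,1\}^K\to V\setminus K$ that is onto when restricted to the assignments of either parity. This is possible because $2^{|K|-1}\ge\nu$.

Let $\ell=\lceil k\log_2(4eh)\rceil$, and fix a map from $\{0,1\}^\ell$ onto the set of selectors. Add a set $G$ of $3\ell$ *guard variables*, read as three words of $\ell$ bits. For an assignment $\gamma$ to $G$, let $K(\gamma)$ be the image of the bitwise majority of the three words. The total number of variables is $n=\nu+3\ell$.

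Consider the following decision tree.

1. Query $G$, obtaining $\gamma$.
2. Query $K=K(\gamma)$, obtaining $\sigma$.
3. If the total number of ones in $\gamma$ and $\sigma$ is odd, query $f_K(\sigma)$.

For each leaf, $F$ contains the clause violated by exactly the assignments that reach that leaf. So every 0-1 assignment violates exactly one clause. The tree has depth at most $3\ell+k+2=O(\log n)$, which bounds the width and the number of clauses.

*Part (a).* The clauses of two sibling nodes have the form $A+x\ge1$ and $A+\bar x\ge1$. One resolution step gives the clause $A\ge1$ of their parent. So does a Combine followed by a Divide. At the root we obtain a contradiction.

*The hard assignments.* Fix a presentation. Reflections only rename the two answers to a query. Among the $\nu/h$ largest main variables, some $k$ belong to one group. Let $K$ be the selector formed by these and the largest main variable. Let $W$ consist of the $\nu-\nu/h$ smallest main variables, and fix $\gamma$ with three equal words and $K(\gamma)=K$.

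Then $x_n\in G\cup K$, and every variable below a variable of $W$ lies in $W\cup G$. For large $k$ we have $|W|\ge(1-\varepsilon)n+1$. We shall use the following fact.

> (∗) For every assignment $\alpha$ to $W$ and every $x_j\in W$, some 0-1 assignment extending $\alpha$ and $\gamma$ violates a clause whose variables are exactly $G\cup K\cup\{x_j\}$. After $x_n$ is flipped, it violates a clause whose variables are exactly $G\cup K$.

Indeed, choose $\sigma$ with $f_K(\sigma)=x_j$ and with odd total parity. Flipping $x_n$ makes the parity even. It does not change the selector, because the three guard words were equal.

*Part (b).* All inputs have leading coefficient $\pm1$. An inference of $\mathcal I$ with a conclusion of level $n$ needs a premise of level $n$ with leading coefficient greater than $1$. By induction, all lines of level $n$ are inputs, and they are used only by Ordered VE Combine.

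Delete these lines, and regard the conclusions of the inferences that used them as inputs. We obtain an $\mathcal I$-refutation in $x_1,\dots,x_{n-1}$ of no greater depth. We take $\tau$ with respect to this refutation.

Each added input is a sum $C+T$ of two original inputs, in which $x_n$ has coefficients $-1$ and $1$, respectively. Let $M$ be a 0-1 assignment to $x_1,\dots,x_{n-1}$, and let $M_0,M_1$ be its extensions by $x_n=0,1$. Then
$$s_M(C+T)=s_{M_1}(C)+s_{M_0}(T)+1\ge-1,$$
with equality exactly when $M_1$ violates $C$ and $M_0$ violates $T$. In particular, every such $M$ is a near-solution.

Now let $M$ be the restriction of an assignment given by (∗). Both clauses in (∗) contain $x_n$, so the only input that $M$ can violate is their sum. In that sum, $x_j$ has coefficient $\pm1$ and all other coefficients are even. Hence $x_j$ is exposed in every input violated by $M$.

For an assignment $\alpha$ to $W$, let $R(\alpha)$ be the maximum of $\tau(M')$ over all 0-1 assignments $M'$ to $x_1,\dots,x_{n-1}$ that are consistent with $\alpha$ and $\gamma$. Let $\alpha\ne\beta$, and let $x_j$ be the smallest variable on which they differ, say $\alpha(x_j)=0$ and $\beta(x_j)=1$. Take $M$ from (∗) for $\beta$ and $x_j$.

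Every $M'$ in the definition of $R(\alpha)$ agrees with $M$ below $x_j$. By Lemma 3, $\tau(M')<\tau(M)\le R(\beta)$. Thus $R(\alpha)<R(\beta)$. So $R$ is injective, and the depth is at least $2^{|W|}-1$.

*Part (c).* We first show by induction that every line of a $\mathcal B$-refutation has slack at least $-1$ at every 0-1 assignment.

Adding a Boolean bound and dividing both preserve this property. In these inferences, a 0-1 assignment that violates the conclusion also violates the left, or only, premise.

For an Ordered VE Combine, let $M_0,M_1$ be $M$ with the pivot reset to $0,1$. Then
$$s_M(C+aT)=s_{M_1}(C)+a\,(s_{M_0}(T)+1)\ge-1.$$
If $M$ violates the conclusion, then $M_1$ violates $C$ and $M_0$ violates $T$.

Let $x_m$ be the largest variable in $W$. Together with $\gamma$, each assignment $\alpha$ to $W$ determines an assignment $\hat\alpha$ to $x_1,\dots,x_m$. Let $D(\alpha)$ be the first line of level at most $m$ that $\hat\alpha$ violates. It suffices to show that $D$ is injective.

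Suppose $D(\alpha)=D(\beta)$, and let $x_j\in W$. Take $M$ from (∗) for $\alpha$ and $x_j$. Walk back from $D(\alpha)$, always moving to a premise violated by $M$. The walk ends at the clause violated by $M$, which contains $x_j$. By the choice of $D(\alpha)$, every line of the walk except its first has level greater than $m$.

We claim that each line of the walk is violated by some 0-1 extension of $\hat\beta$. This holds for the first line. When the walk passes an Ordered VE Combine, the pivot is larger than $x_m$, so we may reset it as above. At any other inference the same extension works.

So an extension of $\hat\beta$ violates the same clause as $M$, and therefore $\beta(x_j)=\alpha(x_j)$. As $x_j$ was arbitrary, $\alpha=\beta$. □

Parts (b) and (c) use different weaknesses of the two systems, and neither argument applies to their union. For the union we return to the idea of Theorem 1, replacing each integer variable by a block of 0-1 variables. The blocks come from a standard small-bias calculation (cf. [9]).

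**Lemma 4.** *Let $\rho$ be an odd prime with $8\rho\le2^{w/20}$. There is a vector $a\in\{1,\dots,\rho-1\}^w$ such that the set*
$$Y=\{y\in\{0,1\}^w : \rho\mid a\cdot y\}$$
*has at most a fraction $2^{-t/20}$ of its points in any affine subspace of $\mathbb F_2^w$ of codimension $t$.*

*Proof.* For $J\subseteq\{1,\dots,w\}$ put
$$\Phi(J)=\rho\,2^{-w}\sum_{y\in Y}(-1)^{\sum_{j\in J}y_j}=\sum_{\theta=0}^{\rho-1}\ \prod_{j=1}^w\frac{1\pm e^{2\pi i\theta a_j/\rho}}2,$$
where the sign is negative for $j\in J$. The term $\theta=0$ equals $1$ if $J=\emptyset$ and $0$ otherwise. Whatever $J$ is, each other term has modulus at most $\prod_j\varphi(\pi\theta a_j/\rho)$, where
$$\varphi(z)=\max(|\cos z|,|\sin z|)=\sqrt{(1+|\cos2z|)/2}.$$

Choose the $a_j$ independently and uniformly. For $\theta\ne0$, the mean of $\cos^2(2\pi\theta a_j/\rho)$ is $(\rho/2-1)/(\rho-1)<1/2$. By two applications of Cauchy–Schwarz, the mean of $\varphi(\pi\theta a_j/\rho)$ is at most $\sqrt{(1+2^{-1/2})/2}<2^{-1/10}$.

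So for some $a$, the bounds on the terms with $\theta\neq0$ sum to at most $\rho\,2^{-w/10}\le2^{-w/20}/8$. For this $a$ we have $\Phi(\emptyset)\ge7/8$, and $|\Phi(J)|/\Phi(\emptyset)\le2^{-w/20}/7$ for all $J\ne\emptyset$.

The indicator function of an affine subspace of codimension $t$ is an average of $2^t$ signed characters, exactly one of them trivial. For $1\le t\le w$, the fraction in question is therefore at most $2^{-t}+2^{-w/20}/7\le2^{-t/20}$. The case $t=0$ is trivial. □

**Theorem 3.** *For infinitely many $n$ there are a polynomial $p$ in $n$ 0-1 variables, with $O(n)$-bit coefficients, and an integer $c$ such that, in every presentation, every $\mathcal U$-refutation of $p\ge c+1$, $-p\ge-c$ has length $2^{\Omega(n/\log n)}$.*

*Proof.* Let $\rho_1<\dots<\rho_m$ be the first $m$ odd primes and let $Q$ be their product. Put $w=20\lceil\log_2(8\rho_m)\rceil$ and $n=mw$. Then $m=\Omega(n/\log n)$ and $\log_2Q\le n$.

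Split the variables into blocks $y^1,\dots,y^m$ of size $w$. Take $a^k$ and $Y_k$ from Lemma 4 for $\rho_k$, and put
$$p=\sum_{k=1}^m(Q/\rho_k)\,(a^k\cdot y^k),\qquad Y=Y_1\times\dots\times Y_m.$$

Any $m$ independent affine equations over $\mathbb F_2$ hold on at most a fraction $2^{-m/20}$ of $Y$. To see this, bring them into echelon form with respect to the blocks. For each $k$ there are then $t_k$ equations that involve only blocks $1,\dots,k$ and are independent on block $k$, where $\sum_kt_k=m$. Given the earlier blocks, these hold on at most a fraction $2^{-t_k/20}$ of $Y_k$.

On $Y$, the value of $p/Q$ is an integer in $[0,n)$. So $p$ takes some value $c$ on a set $Z\subseteq Y$ with $|Z|\ge|Y|/n$. The elements of $Z$ are near-solutions that violate only $P\colon p\ge c+1$.

The prime $\rho_k$ divides all coefficients of $P$ outside block $k$ and none inside it. Hence, in any presentation, the largest variable of each block is exposed in $P$.

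By Lemma 2, the elements of $Z$ that fall at a given line satisfy $m$ common equations, with distinct maximal variables and leading coefficients $\pm1$. These equations are independent modulo $2$, and they remain so when the reflections are undone. So at most $2^{-m/20}|Y|$ elements of $Z$ fall at any one line, and the length is at least $2^{m/20}/n$. □

## 5 Examples and counterexamples

The mechanism behind Theorem 1 can already be seen with two variables.

*Example 1.* Let $x>y$, and take $2x+3y\ge1$ and $-2x-3y\ge0$ with wide bounds. Suppose that $y\ge l$ is available, with $l$ even. Preparing gives $2x+4y\ge l+1$, and dividing gives $x+2y\ge l/2+1$. Eliminating $x$ with the second constraint gives $y\ge l+2$. The cycle thus passes one integer point of the line $2x+3y=0$ at a time. The proof of Theorem 1 shows that no other use of the rules can exclude two such points at once. □

On 0-1 inputs, is $\mathcal B$ merely a convenient special case of $\mathcal I$? It is not, at least for a fixed presentation. The next example also shows that Proposition 1 is then tight for $\mathcal I$ up to a factor $O(n)$.

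*Example 2.* Take $x_n+\dots+x_1\ge1$ together with
$$C_j\colon\quad 2x_n+\dots+2x_{j+1}-x_j\ge0\qquad(1\le j\le n).$$
Every 0-1 assignment is a near-solution. Let $M$ be nonzero, and let $x_j$ be its largest variable with value $1$. Then $M$ violates only $C_j$, in which $x_j$ is exposed.

Order the assignments lexicographically, with $x_1$ most significant. The predecessor of $M$ first differs from $M$ at $x_j$. By Lemma 3, $\tau$ is strictly increasing in this order. So every $\mathcal I$-refutation has depth at least $2^n-1$.

In $\mathcal B$, an Upper 1 Combine and a division turn $C_j$, for $j<n$, into $x_n+\dots+x_{j+1}-x_j\ge0$. Ordered VE Combine then derives $-x_j\ge0$ for $j=n-1,\dots,1$, and finally a contradiction. This takes $O(n^2)$ lines. □

Can the factor $2^{\varepsilon n}$ between Theorem 2 and Proposition 1 be removed for $\mathcal B$? If we allow inputs other than clauses, it can be reduced to a polynomial, in every presentation.

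*Example 3.* Let $n\ge3$ and $p=\sum_j(n+j-1)x_j$. The part of $p$ with $j\ge3$ takes some value $c'$ at least $2^{n-2}/(2n^2)$ times. Put $c=c'+n$. Setting exactly one of $x_1,x_2$ to $1$ shows that $p=c$ and $p=c+1$ each have at least $2^n/(8n^2)$ solutions in $\{0,1\}^n$.

Consider any presentation of $p\ge c+1$, $-p\ge-c$. One of these constraints, say $P$, has a positive leading coefficient, and this coefficient divides none of the others. The 0-1 assignments at which $P$ has slack $-1$ are near-solutions violating only $P$.

In $\mathcal B$, a checkpoint with origin $P$ must be obtained by adding a Boolean bound for each non-maximal variable and then dividing. By Lemma 2(b), at most one of our assignments falls at it. Every $\mathcal B$-refutation therefore has length at least $2^n/(8n^2)$. □

## 6 Related work

The systems $\mathcal I$ and $\mathcal B$, the question answered here and the construction behind Proposition 1 all come from [1]. Tight constraints were used earlier in the Cutsat procedure of Jovanović and de Moura [8]. Lower bounds for unrestricted cutting planes, such as Pudlák's [11], apply to the ordered systems too, but do not separate them from the unrestricted one. We know of no earlier published separation for these systems.

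The closest results concern resolution. Goerdt [5] separated ordered from general resolution superpolynomially, and Bonet, Esteban, Galesi and Johannsen [2] did so exponentially. Johannsen [7] showed that the clauses of [2] even have quasi-polynomial tree-like refutations. The proof of Theorem 2(c) is a counting argument of the kind usual in this area. It also applies to ordered resolution, where it gives a gap between polynomial tree-like length and ordered length $2^{(1-\varepsilon)n}$. Extra variables that select a subproblem, in order to defeat every ordering, are a known device; see Segerlind [12].

Vinyals et al. [13] and Gocht, Nordström and Yehudayoff [4] compare unordered subsystems of cutting planes that model pseudo-Boolean solvers. The collapse of cancelling addition to resolution on clausal input, discussed in [13], is the phenomenon behind Theorem 2(c). That argument does not cover $\mathcal I$, whose Preparing rules add derived constraints without cancellation. Lemmas 1–3 are what replaces it.

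Slow convergence is known for particular lexicographic cutting plane algorithms. Jeroslow and Kortanek [6] gave two-variable examples for an algorithm of Gomory. Conforti et al. [3] determine an exponential worst case for their algorithm based on lexicographic inequalities. The recent paper [14] has a family on which a lexicographic Gomory method needs exponentially many cuts for every fixed order of its secondary objectives. These results bound the runs of specified algorithms, whereas ours bound all refutations in a calculus.

## 7 Conclusions and further work

The completeness theorems of [1] cannot be strengthened to efficient simulations of cutting planes, or even of tree-like resolution, however the variables are ordered and reflected. In fixed dimension the worst-case length is exactly of order $N^{n-1}$. On clauses, both systems can come within a factor $2^{\varepsilon n}$ of exhaustive search. Any intermediate system that polynomially simulates cutting planes must go beyond $\mathcal U$, so it is not enough to merge the rules, to allow unrestricted division and to admit right premises of either sign.

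Our bounds apply to any solver whose runs translate efficiently into these systems. We do not claim them for Cutsat [8] or IntSat [10], whose inferences follow the current trail rather than a fixed ordering.

Three questions remain open here. Can the bound in Theorem 3 be raised to $2^{\Omega(n)}$ for inputs of polynomial size? Does Theorem 2(b) hold for clauses of constant width? And does the clausal pigeonhole principle, the test case suggested in [1], have short refutations in $\mathcal I$?
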